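\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bE}{{\mathbf e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rg}{rg}

\begin{document}

\title{Inadmissibility of Value Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Units whose true values are drawn from an unknown prior are measured with normal errors of known variances, and are to be put in order. The simplest method, value ranking, sorts the measurements. Empirical Bayes methods can do much better, but they can also do worse when the prior is misspecified or poorly estimated. We ask whether any method beats value ranking for every prior at a fixed number of units, as the James--Stein estimator beats the raw measurements in estimation. For at least 75 units, we show that such a method exists if and only if the error variances take at least three distinct values. Nothing is assumed about the prior, and one method serves a whole class of loss functions, including the number of misranked pairs and the loss behind posterior mean ranking. We then show that this guarantee costs nothing asymptotically: the dominating methods can be chosen so that, for every prior, their per-pair risk approaches that of the Bayes ranking that knows the prior. With only two distinct variances, and any number of units, every method other than value ranking is strictly worse than it for some two-point prior.
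\end{abstract}

\subsection*{keywords}
Admissibility; Ranking; Empirical Bayes; Stein phenomenon

\section{Introduction}

Suppose that $p$ units, such as hospitals, genes or experiments, have true values $\Theta_1,\ldots,\Theta_p$ drawn independently from an unknown prior $G$. We observe $X_i\sim N(\Theta_i,\sigma_i^2)$, with $\sigma_i$ known, and must order the units. {\em Value ranking} sorts the $X_i$. When the $\sigma_i$ are equal, it has strong optimality properties (Bahadur, 1950; Eaton, 1967). When they are not, it tends to put noisy units at both ends of the list. Empirical Bayes methods are designed to correct this (Laird and Louis, 1989; Henderson and Newton, 2016; Gu and Koenker, 2023).

The correction can do harm. Portnoy (1982) warned that ranking by linear predictors need not stay optimal away from normality. Kenney, He and Gu (2016) studied the cost of using the wrong prior. Kenney (2019), the starting point of this paper, gave conditions under which misspecified Bayesian rankings are consistent, by comparing them with value ranking, and gave examples in which they fail while value ranking succeeds. Later work on selection compares estimated rules with an oracle, either asymptotically (Gu and Koenker, 2023) or through regret bounds (Coey and Hung, 2022; Chen, 2022; Chen {\em et al.}, 2025). All these guarantees contain a positive error term. None says that, for the number of units at hand and whatever the prior, the method is at least as good as sorting the data.

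For estimation, a statement of this kind is the classical argument for shrinkage (Stein, 1956; James and Stein, 1961). Maruyama, Brown and George (2022) treat unequal variances, with the risk averaged over normal priors. For ranking, some averaging is unavoidable. If $\Theta_i\sim N(0,\sigma_i^2)$ independently, the posteriors are normal with means $X_i/2$. Value ranking is then the unique Bayes rule for the number of misranked pairs, so it cannot be dominated over all fixed vectors of true values. (See Gupta and Miescke (1986) for the decision theory of selection with fixed means and unequal variances.) That prior is not exchangeable, so it leaves the empirical Bayes question open: can value ranking be improved for every $G$? We know of no earlier answer. We prove the following.

\begin{enumerate}
\item If $p\geqslant75$ and the $\sigma_i$ take at least three values, one method has strictly smaller risk than value ranking for every $G$ that is not a point mass (Theorem~\ref{Main}).
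\item Such methods can also attain the oracle Bayes risk per pair as $p\to\infty$, for every $G$ (Theorem~\ref{Oracle}).
\item If the $\sigma_i$ take at most two values, value ranking is admissible for every $p$ (Theorem~\ref{Two}).
\end{enumerate}

The number three comes from sparse priors, under which nearly all units share one value and a few lie at some distance from it. With two variances, anything gained at one distance is lost at another. With three, different kinds of pair can be treated in opposite ways. We shrink within a more accurate pair, which gains at short distances. We do the reverse of shrinking within a less accurate pair, which gains at long distances, where the first pair is much less often misranked. Priors that are not sparse are handled by a separate construction over a sequence of scales. It plays the part of transience in the theory of Brown (1971), and it is the reason we need many units.

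Section~\ref{Framework} sets out the problem and bounds the effect of exchanging two adjacent units. Section~\ref{Proof} constructs the dominating methods. Section~\ref{Examples} gives cases in which no improvement is possible.

\section{Framework for Comparing Ranking Methods}\label{Framework}

\subsection{Conditions on the Problem and on the Loss}

The prior $G$ is any probability distribution on $\R$, and the errors $X_i-\Theta_i$ are independent of each other and of the true values. A {\em ranking method} $\rho$ is a measurable, possibly randomised, choice of permutation based on the data. We write $\rho(i)<\rho(j)$ if unit $i$ is ranked before unit $j$, and $\tau$ for value ranking.

\begin{definition}
For $K\geqslant1$, the class ${\mathcal L}_K$ consists of the measurable pairwise losses $l$ with $l(x,y)=0$ for $x\geqslant y$ and
$$K^{-1}\big((y-x)\wedge1\big)\leqslant l(x,y)\leqslant K(1+y-x)\qquad\text{for }x<y.$$
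The {\em risk} and the {\em gain} of a method are
$$R(\rho,G)=\E\sum_{\rho(i)<\rho(j)}l(\Theta_i,\Theta_j),\qquad \Delta(\rho)=R(\tau,G)-R(\rho,G).$$
Value ranking is {\em inadmissible} if some method has $\Delta\geqslant0$ for all $G$ and $\Delta>0$ for some $G$.
\end{definition}

The class ${\mathcal L}_1$ contains $1_{x<y}$, which counts misranked pairs, and $(y-x)_+$, whose Bayes rule is posterior mean ranking. Every restrained loss in the sense of Kenney (2019) lies in some ${\mathcal L}_K$ and is continuous on $\{x<y\}$. If $\tau$ misranks two units, their true values differ by at most the sum of their absolute errors. Its loss on a pair therefore has a second moment that is bounded uniformly in $G$. We put $\ell(x,y)=l(x,y)+l(y,x)$, and write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density.

The lemmas and proposition of Sections~\ref{Framework} and~\ref{Proof} use the following assumption.

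\begin{assumption}\label{Three}
We have $p\geqslant75$ and $\sigma_1<\sigma_2<\sigma_3$. All $\sigma_i$ lie in $[\sigma_-,\sigma_+]$, where $\sigma_->0$ and $\sigma_+<s:=\sqrt{\sigma_2^2+\sigma_3^2}$.
\end{assumption}

Whenever there are three distinct variances, we can arrange this by giving the label 3 to a unit with the largest variance. Fix $\bar\sigma\in(\sigma_+,s)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $K$, $\sigma_\pm$, $\bar\sigma$, $\sigma_1,\ldots,\sigma_{75}$ and parameters already fixed. They never depend on $G$, on $l\in{\mathcal L}_K$, or on $p$.

\subsection{A Functional of the Prior}

Our first method will only ever exchange unit 3 with unit 1 or unit 2. Units $4,\ldots,75$ serve as {\em references}. Put $m=36$ and $r=2m$. Write $Y=(Y_1,\ldots,Y_r)$ for the observations on the references and $T=(T_1,\ldots,T_r)$ for their true values. Let $\Theta,\Theta'$ be two further independent draws from $G$, standing for the pair that may be exchanged. With $\rg(y)=\max_ky_k-\min_ky_k$, define
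$$d=|\Theta-\Theta'|,\qquad S=1+|\Theta-T_1|+|\Theta'-T_1|,\qquad \omega(x,y)=\ell(x,y)\,|x-y|\,\varphi_s(x-y).$$
We abbreviate $\omega(\Theta,\Theta')$ to $\omega$. All gains and costs will be measured against
$$U=\E\left[\omega\,e^{-\rg(T)}S^{-2}\right].$$
This is finite, and it is positive unless $G$ is a point mass.

Let $\eta(y)=G([y-1,y+1])$. If $F>0$ and $\log F$ is Lipschitz, on $\R^n$ and on $\R$ respectively, then
\begin{equation}\label{Smear}
\E F(T_1,\ldots,T_n)\leqslant C\int F(y)\prod_{k=1}^n\eta(y_k)\,dy,\qquad
\int F(y)\eta(y)^r\,dy\leqslant C\,\E\left[e^{-\rg(T)}F(T_1)\right],
\end{equation}
with $C$ depending on the Lipschitz constant. Both follow by writing each factor $\eta$ as the probability that a separate $T_k$ is within 1 of its argument.

For $i=1,2$ put
$$s_i^2=\sigma_i^2+\sigma_3^2,\qquad a_i=\sigma_3^2/s_i^2,\qquad v_i=\sigma_i\sigma_3/s_i,$$
so that $s_1<s_2=s$ and $\frac12<a_2<a_1<1$. Let $\delta=(1-a_1)/2$. Let $\mathcal C$ be the event that $T_1$ lies between $\Theta$ and $\Theta'$, at distance at least $1\vee\delta d$ from both. If a point $x$ lies between $\Theta$ and $\Theta'$, at distance at least $2\delta d$ from both, then
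\begin{equation}\label{Geometry}
cS\leqslant1+|x-T_1|\leqslant S\qquad\text{outside }\mathcal C.
\end{equation}
Indeed, $S\leqslant1+d+2|x-T_1|$, and outside $\mathcal C$ either $\delta d<1$ or $|x-T_1|\geqslant\delta d$.

Finally, for $y\in\R^r$ and $w\in\R$ put
$$\zeta(y)=\max_{n\leqslant m}|y_{2n}-y_{2n-1}|,\qquad \chi(y)=\frac{e^{-\zeta(y)/2}}{(1+\rg(y))^{19}},\qquad H(w,y)=\frac{\chi(y)}{1+|w-y_1|}.$$
Both $\log\chi$ and $\log H$ are Lipschitz, and $e^{-\rg}\leqslant C\chi$.

\begin{lemma}\label{UBounds}
Let $\psi$ be one of $\chi^2$, $e^{-\rg}$ and $e^{-\rg/2}$. Then
\begin{enumerate}[(i)]
\item $\E[\omega\,\psi(T)S^{-2}]\leqslant CU$;
\item $\E[\omega\,\psi(T)e^{\lambda d}1_{\mathcal C}]\leqslant C_\lambda U$ for every $\lambda\geqslant0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on $\Theta,\Theta'$, and let $S(y)=1+|\Theta-y|+|\Theta'-y|$. Use the first part of \eqref{Smear}, together with $\prod_k\eta(y_k)\leqslant\sum_k\eta(y_k)^r$ and $S(y_k)\leqslant S(y_1)(1+2\rg(y))$. This bounds the conditional expectation of $\psi(T)S^{-2}$ by
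$$C\sum_{k=1}^r\int\psi(y)(1+\rg(y))^2\,S(y_k)^{-2}\eta(y_k)^r\,dy.$$
The integral of $\psi\,(1+\rg)^2$ over the coordinates other than $y_k$ is a finite constant. For $\psi=\chi^2$, this is because $e^{-\zeta}$ is integrable over the 36 differences within pairs, and $(1+\rg)^{-36}$ is integrable over the positions of the 35 other pairs. Now apply the second part of \eqref{Smear}, multiply by $\omega$ and take expectations.

(ii) On $\mathcal C$ we have $1\leqslant|\Theta-T_1|\leqslant(1-\delta)d$, so $\omega(\Theta,\Theta')\leqslant Ce^{-cd^2}\omega(\Theta,T_1)$. Interchanging $\Theta'$ and $T_1$ changes $\psi(T)$ by a factor of at most $e^{Cd}$, and gives $S$ a value of at most $1+2d$. So the integrand in (ii) is at most $C_\lambda$ times the integrand in (i) evaluated after the interchange. The interchange preserves the joint distribution.
\end{proof}

\subsection{Exchanging Adjacent Units}

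\begin{definition}
A {\em shift} is a measurable function $h(w,y)$ on $\R\times\R^r$ that is Lipschitz in $w$, uniformly in $y$, and for which $h/H$ is bounded. For $i\in\{1,2\}$ let
$$W=a_iX_i+(1-a_i)X_3,\qquad Z=X_3-X_i.$$
The method $\rho_{i,h}$ exchanges units $i$ and $3$ in the value ranking if they are adjacent in it and $Z$ lies between $0$ and $h(W,Y)$. Otherwise it returns the value ranking.
\end{definition}

An increasing $h$ favours the more accurate unit at the top of the list relative to the bottom, as shrinkage does. Given $i$, let $w_-\leqslant w_+$ be the two points $a_i\Theta+(1-a_i)\Theta'$ and $(1-a_i)\Theta+a_i\Theta'$. Let $\xi_i^0$ be uniform on $[w_-,w_+]$, and let $\xi_i$ be $\xi_i^0$ plus an independent $N(0,v_i^2)$ error. Note that \eqref{Geometry} applies to every point of $[w_-,w_+]$. Define the linear functional
$$I_i(h)=\E\left[\ell(\Theta,\Theta')\,d\,\varphi_{s_i}(d)\,\partial_wh(\xi_i,Y)\right].$$
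The next result takes the place of the risk identity of Stein (1981). Its important feature is that the remainder is a multiple of $U$, however small $U$ may be.

\begin{proposition}\label{Swap}
For each shift $h$ there are constants $b_h,C_h>0$ such that, for $0<b\leqslant b_h$,
$$\Delta(\rho_{i,bh})\geqslant\left(a_i-\tfrac12\right)b\,I_i(h)-C_h\,p\,b^2U.$$
\end{proposition}

\begin{proof}
By rescaling we may take $|h|\leqslant H$ and $b\leqslant1$. An exchange of adjacent units affects no other pair, and reduces the loss by $\ell(\Theta_i,\Theta_3)\sgn(\Theta_i-\Theta_3)\sgn(Z)$. Condition on the unordered pair $\{\Theta_i,\Theta_3\}=\{\Theta,\Theta'\}$. The two assignments are equally likely, and under each of them $W$ and $Z$ are independent normal variables. Hence
$$\Delta=\frac12\E\left[\ell(\Theta,\Theta')\iint\sgn(z)\,1\{\text{exchange when }W=w,Z=z\}\,Q(w,z)\,dz\,dw\right],$$
where
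$$Q(w,z)=\varphi_{v_i}(w-w_+)\varphi_{s_i}(z+d)-\varphi_{v_i}(w-w_-)\varphi_{s_i}(z-d).$$
If we ignore adjacency and replace $Q(w,z)$ by $Q(w,0)$, the inner integral becomes $bh(w,Y)Q(w,0)$. Since $w_+-w_-=(2a_i-1)d$, the expression is then exactly $(a_i-\frac12)bI_i(h)$.

To bound the error, note that $\varphi_{s_i}(z\pm d)=\varphi_{s_i}(d)e^{-z^2/2s_i^2}e^{\mp zd/s_i^2}$. Also
$$|\varphi_{v_i}(w-w_+)-\varphi_{v_i}(w-w_-)|\leqslant Cd\sum_\pm\varphi_{2v_i}(w-w_\pm),$$
trivially for $d\geqslant1$ and by the mean value theorem for $d<1$. So for $|z|\leqslant H=H(w,Y)\leqslant1$,
$$|Q(w,z)|\leqslant CM,\qquad|Q(w,z)-Q(w,0)|\leqslant C|z|M,\qquad M=d\,\varphi_s(d)\,e^{CHd}\sum_\pm\varphi_{2v_i}(w-w_\pm).$$
When $|z|\leqslant bH$, adjacency can fail only on the event $\mathcal N$ that one of the other $p-2$ observations is within $bH$ of $w$. The error is therefore at most
\begin{equation}\label{Remainder}
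C\sum_\pm\E\left[\omega\,e^{CHd}\left(b^2H^2+bH1_{\mathcal N}\right)\right],
\end{equation}
where $w$ now denotes $w_\pm$ plus an independent $N(0,4v_i^2)$ error.

Condition on $\Theta,\Theta',T$. Let $\bE=(w-w_\pm,Y-T)$, a normal vector with a fixed distribution, and let $H_0=H(w_\pm,T)$. Then $H\leqslant H_0e^{C|\bE|}$. For each integer $n\geqslant0$,
$$P(\mathcal N,\ n\leqslant|\bE|<n+1)\leqslant Cp\,bH_0\,e^{Cn-cn^2}.$$
To see this, consider each of the other units in turn. For a reference, the event confines $\bE$ to the intersection of the shell with a slab of width $CbH_0e^{Cn}$. Any other observation is independent of $\bE$ and has density at most $1/\sigma_-$.

On $\mathcal C$ we use $H_0\leqslant\chi(T)$ and $Hd\leqslant d$. Outside $\mathcal C$, \eqref{Geometry} gives $H_0\leqslant C\chi(T)/S$ and
$$Hd\leqslant C\,\frac{1+|w_\pm-T_1|}{1+|w-Y_1|}\leqslant C(1+|\bE|).$$
Summing over $n$, we bound \eqref{Remainder} by $Cpb^2\,\E[\omega\chi(T)^2(S^{-2}+e^{Cd}1_{\mathcal C})]$. By Lemma~\ref{UBounds}, this is at most $Cpb^2U$.
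\end{proof}

\section{Main Theorem}\label{Proof}

By Proposition~\ref{Swap}, it is enough to find shifts whose functionals $I_1$ and $I_2$ add up to at least $cU$ for every prior. We do this in two steps, linked by the quantity
$$J_D=\E\left[\omega(\Theta,\Theta')\,\omega(T_1,T_2)\,1\{\rg(\Theta,\Theta',T)\leqslant D\}\right].$$
It requires two nearby pairs with unequal true values, so it is small compared with $U$ when the prior is sparse.

\subsection{Shifts at the Scale of the Errors}

This is the only step that needs a third variance.

\begin{lemma}\label{Local}
There are shifts $h_1,h_2$ and a constant $D$ such that $I_1(h_1)+I_2(h_2)\geqslant cU-CJ_D$ for all $G$ and all $l\in{\mathcal L}_K$.
\end{lemma}

\begin{proof}
Let $f_1$ be the continuous odd function with slope $1$ on $(0,N)$, slope $-1$ on $(N,2N)$, and value $0$ beyond $2N$. Let $f_2(u)=-u/(1+u^2)$, so that
$$|f_2'|\leqslant1,\qquad f_2'(u)\geqslant\tfrac12(1+|u|)^{-2}-2\cdot1\{|u|\leqslant2\}.$$
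With $A$ and $N$ to be chosen, the functions
$$h_1(w,y)=Ae^{-\rg(y)}f_1(w-y_1),\qquad h_2(w,y)=e^{-\rg(y)}f_2(w-y_1)$$
are shifts. Put
$$\Gamma_i=\E\left[e^{\rg(T)-\rg(Y)}f_i'(\xi_i-Y_1)\,\middle|\,\Theta,\Theta',T\right],\qquad\kappa(d)=\frac{\varphi_{s_1}(d)}{\varphi_s(d)},\qquad\Gamma=A\kappa(d)\Gamma_1+\Gamma_2.$$
Then $I_1(h_1)+I_2(h_2)=\E[\omega e^{-\rg(T)}\Gamma]$. Because $s_1<s$, the function $\kappa$ decreases at a Gaussian rate.

Let $\bE=(\xi_i-\xi_i^0,Y-T)$. Both $|\rg(T)-\rg(Y)|$ and $|(\xi_i-Y_1)-(\xi_i^0-T_1)|$ are at most $2|\bE|$. In particular $|\Gamma_i|\leqslant C_0$. Outside $\mathcal C$, \eqref{Geometry} and the normal tail of $|\bE|$ give three bounds:
\begin{enumerate}[(a)]
\item $\Gamma_2\geqslant cS^{-2}-Ce^{-S}$, so $\Gamma_2\geqslant2c_1S^{-2}$ whenever $S\geqslant S_0$;
\item if $N$ is large and $S\leqslant N/2$, then $\Gamma_1\geqslant c_2$, since $f_1'(\xi_1-Y_1)=1$ unless $|\bE|\geqslant N/4$;
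\item $\Gamma_1\geqslant-C_Ne^{-S}$, since $f_1'$ has compact support.
\end{enumerate}
The positive constants $C_0,c_1,c_2,S_0$ do not depend on $A$ or $N$.

First choose $A$ with $A\kappa(S_0)c_2\geqslant C_0+2c_1$. Then choose $N\geqslant2S_0+6$ so large that (b) holds and that $AC_0\kappa(x-3)\leqslant c_1x^{-2}$ for all $x\geqslant N/2$. Outside $\mathcal C$, we get $\Gamma\geqslant c_1S^{-2}$ in each of the following cases:
\begin{itemize}
\item $S\leqslant N/2$, by (a), (b) and $d\leqslant S$;
\item $S>N/2$ and $T_1$ is within 1 of $\Theta$ or $\Theta'$, by (a) and $d\geqslant S-3$;
\item $S>S_1$, where $S_1$ is any sufficiently large constant, by (a) and (c).
\end{itemize}
Let $\mathcal B$ be the event that $S\leqslant S_1$ and $T_1$ is at distance at least 1 from both $\Theta$ and $\Theta'$. Since $\Gamma$ is bounded,
$$I_1(h_1)+I_2(h_2)\geqslant c_1U-C\,\E\left[\omega e^{-\rg(T)}1_{\mathcal B\cup\mathcal C}\right],$$
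with $C$ not depending on $S_1$.

On $\mathcal C\setminus\mathcal B$ we have $d=S-1>S_1-1$. By Lemma~\ref{UBounds}(ii) with $\lambda=1$, this event costs at most $Ce^{-S_1}U$. Fix $S_1$ to make this at most $c_1U/4$. By Lemma~\ref{UBounds}(i), the event $\mathcal B\cap\{\rg(T)>D_1\}$ costs at most $CS_1^2e^{-D_1/2}U$. Fix $D_1$ to make this at most $c_1U/4$.

On the rest of $\mathcal B$ we have $\rg(\Theta,\Theta',T)\leqslant D:=S_1+D_1$. The function $\omega(x,y)$ is bounded, and is bounded away from zero when $\frac12\leqslant|x-y|\leqslant D$. Either $|T_1-T_2|\geqslant\frac12$, or both $|\Theta-T_1|$ and $|\Theta'-T_2|$ are at least $\frac12$. Hence
$$\omega(\Theta,\Theta')\leqslant C\omega(\Theta,\Theta')\omega(T_1,T_2)+C\omega(\Theta,T_1)\omega(\Theta',T_2).$$
By exchangeability, this part of $\mathcal B$ costs at most $CJ_D$.
\end{proof}

\subsection{Shifts at Larger Scales}

To recover the cost $J_D$, we shrink towards places where the references contain close but unequal true values. Group the references into the pairs $(2n-1,2n)$, for $n\leqslant m$. Let $Z_n$ be the difference of the two observations in pair $n$, and $W_n$ their precision-weighted mean. These are independent given $T$.

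Put $u=\sqrt2\,\bar\sigma$, and let $u_n^2=u^2-\operatorname{Var}(Z_n\mid T)>0$. Define
$$\omega_0(x)=x^2\varphi_u(x)=u^4\varphi_u''(x)+u^2\varphi_u(x),\qquad g_n=u^4\varphi_{u_n}''+u^2\varphi_{u_n}.$$
Then $\E[g_n(Z_n)\mid T]=\omega_0(T_{2n}-T_{2n-1})$, which is non-negative and vanishes for a tied pair. For $t\geqslant1$ let $k_t(x)=e^{-|x|/t}/(2t)$, and define the non-negative functions
$$\alpha_t(x)=\E[\omega\,k_t(\xi_2-x)],\qquad\beta_t(x)=\prod_{n=1}^m\big(\E[g_n(Z_n)k_t(W_n-x)]\big)^{1/m},\qquad\gamma_t=\eta^2*k_t.$$

\begin{lemma}\label{Compare}
Uniformly in $1\leqslant t\leqslant t'$,
$$\alpha_t^2\leqslant C\beta_t\gamma_t,\qquad\beta_t^2\leqslant C\alpha_t\gamma_t,\qquad\int\alpha_{t'}\gamma_t^m\leqslant Ct'U.$$
Moreover $J_D\leqslant C_D\int\alpha_1^2\gamma_1^{m-1}$.
\end{lemma}

\begin{proof}
Write $k=k_t(\Theta-x)$. The function $\log k_t$ is 1-Lipschitz. Each of $\xi_2$ and $W_n$ is a point between two true values plus a normal error. So $\alpha_t(x)$ lies between $c\E[\omega e^{-d}k]$ and $C\E[\omega e^dk]$. Each expectation in the definition of $\beta_t(x)$ obeys the same bounds with $\omega_0(d)$ in place of $\omega$. By \eqref{Smear} and $\eta(y)\eta(y')\leqslant\eta(y)^2+\eta(y')^2$,
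\begin{equation}\label{Gamma}
\E[e^{-2d}k]\leqslant C\gamma_t(x).
\end{equation}
The bounds on $l$, together with $\bar\sigma^2<s^2<2\bar\sigma^2$, give
$$\omega^2e^{5d}\leqslant C\omega_0(d),\qquad\omega_0(d)^2e^{5d}\leqslant C\omega.$$
The first two claims now follow from the Cauchy--Schwarz inequality. For example, $\E[\omega e^dk]^2\leqslant C\,\E[\omega_0(d)e^{-d}k]\,\E[e^{-2d}k]$.

For the third, Jensen's inequality gives $\gamma_t^m\leqslant\eta^r*k_t$. Also
$$(k_{t'}*k_t)(x)\leqslant e^{-|x|/2t'}/t'\leqslant Ct'(1+|x|)^{-2}.$$
Averaging over the normal error in $\xi_2$ and using \eqref{Smear},
$$\int\alpha_{t'}\gamma_t^m\leqslant Ct'\,\E\left[\omega\int\frac{\eta(y)^r\,dy}{(1+|\xi_2^0-y|)^2}\right]\leqslant Ct'\,\E\left[\frac{\omega\,e^{-\rg(T)}}{(1+|\xi_2^0-T_1|)^2}\right].$$
This is at most $Ct'U$, by \eqref{Geometry} outside $\mathcal C$ and by Lemma~\ref{UBounds}(ii) on $\mathcal C$.

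Finally, the indicator in $J_D$ is at most the Lebesgue measure of the set of $x$ within $D+1$ of all $r+2$ true values. For fixed $x$, the resulting expectation factorises over $m+1$ pairs. The two pairs carrying $\omega$ each give at most $C_D\alpha_1(x)$. By \eqref{Gamma}, the others each give at most $C_D\gamma_1(x)$.
\end{proof}

\begin{lemma}\label{Scales}
For every $D$ and $\epsilon>0$ there is a shift $h$ such that $I_2(h)\geqslant J_D-\epsilon U$ for all $G$ and all $l\in{\mathcal L}_K$.
\end{lemma}

\begin{proof}
Put $V_t=\int\alpha_t\beta_t^m$. By Lemma~\ref{Compare} and Young's inequality,
$$J_D\leqslant C_D\int\alpha_1\beta_1^{1/2}\gamma_1^{m-1/2}\leqslant\frac\epsilon2U+C_{D,\epsilon}V_1.$$
So it suffices to find, for each $L\geqslant2$, a shift with
\begin{equation}\label{Target}
I_2(h)\geqslant\tfrac12V_1-CL^{-4/3}U,
\end{equation}
where $C$ does not depend on $L$. We then multiply it by $2C_{D,\epsilon}$ and take $L$ large.

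Let $\Psi_t$ be the distribution function of $k_t$. For $t\leqslant t'$ define
$$h_{t,t'}(w,Y)=\int\big(\Psi_t(w-x)-\Psi_{t'}(w-x)\big)\prod_{n=1}^mg_n(Z_n)k_t(W_n-x)\,dx.$$
Set $t_0=1$, $t_1=L$ and $t_{j+1}=t_j^8$ for $j\geqslant1$. We take
$$h=\sum_{j\geqslant0}t_j^7\,h_{t_j,t_{j+1}}.$$

We first check that $h$ is a shift. Write $M=\max_n|W_n-x|$ and $\zeta=\zeta(Y)$. The integrand defining $h_{t,t'}$ is bounded in absolute value by $Ct^{-m}e^{-|w-x|/t'}e^{-M/t}e^{-\zeta}$. We also have
$$1+\rg(Y)\leqslant2t\left(1+\frac Mt\right)(1+\zeta),\qquad1+|w-Y_1|\leqslant t'\left(1+\frac{|w-x|}{t'}\right)\left(1+\frac Mt\right)(1+\zeta).$$
Since $\int(1+M/t)^{20}e^{-M/t}\,dx\leqslant Ct$, it follows that $|h_{t,t'}|\leqslant Ct^{20-m}t'H$. As $m=36$, term $j\geqslant1$ of the series is at most $Ct_j^{-1}H$, and these bounds are summable. In addition $|\partial_wh_{t,t'}|\leqslant Ct^{-m}$, so the differentiated series converges uniformly. Thus $h$ is a shift, and $I_2(h)$ can be computed term by term.

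By independence of the pairs,
$$I_2(h_{t,t'})=\int(\alpha_t-\alpha_{t'})\beta_t^m.$$
Let $\bar\gamma=\gamma_t\vee\gamma_{t'}$. At any point where $\alpha_{t'}>\frac12\alpha_t$, Lemma~\ref{Compare} gives
$$\beta_t^4\leqslant C\alpha_t^2\bar\gamma^2\leqslant C\alpha_{t'}^2\bar\gamma^2\leqslant C\beta_{t'}\bar\gamma^3.$$
At such a point, Young's inequality gives $\beta_t^m\leqslant\lambda\beta_{t'}^m+C\lambda^{-1/3}\bar\gamma^m$ for every $\lambda>0$. Hence, at every point,
$$\alpha_{t'}\beta_t^m\leqslant\tfrac12\alpha_t\beta_t^m+\lambda\alpha_{t'}\beta_{t'}^m+C\lambda^{-1/3}\alpha_{t'}\left(\gamma_t^m+\gamma_{t'}^m\right).$$
Take $\lambda=\frac12(t'/t)^7$, integrate, and use Lemma~\ref{Compare} on the last term. This gives
$$t^7I_2(h_{t,t'})\geqslant\tfrac12t^7V_t-\tfrac12(t')^7V_{t'}-Ct^{28/3}(t')^{-4/3}U.$$
Now sum over $(t,t')=(t_j,t_{j+1})$. The first two terms telescope to $\frac12V_1$, because $\beta_t\leqslant C/t$ and $\int\alpha_t\leqslant C$ imply $V_t\leqslant Ct^{-m}$. The factor $t^{28/3}(t')^{-4/3}$ equals $L^{-4/3}$ for $j=0$ and $t_j^{-4/3}$ for $j\geqslant1$. Its sum is at most $CL^{-4/3}$, which proves \eqref{Target}.
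\end{proof}

\subsection{Dominating Value Ranking}

\begin{theorem}\label{Main}
Suppose that $p\geqslant75$ and that $\sigma_1,\ldots,\sigma_p>0$ take at least three distinct values. For every $K$ there is a ranking method $\rho$ such that
$$R(\rho,G)<R(\tau,G)$$
for every $l\in{\mathcal L}_K$ and every prior $G$ that is not a point mass. More precisely, under Assumption~\ref{Three} we have $\Delta(\rho)\geqslant cU/p$.
\end{theorem}

\begin{proof}
Label the units so that Assumption~\ref{Three} holds. Take $h_1$, $h_2$ and $D$ from Lemma~\ref{Local}. Add to $h_2$ a suitable multiple of the shift from Lemma~\ref{Scales}, with $\epsilon$ small. This gives shifts satisfying $I_1(h_1)+I_2(h_2)\geqslant cU$ for all $G$ and $l$.

Choose $i\in\{1,2\}$ by tossing a fair coin, and use the method $\rho_{i,bh}$ with $h=h_i/(a_i-\frac12)$. By Proposition~\ref{Swap}, the gain is at least $(cb-Cpb^2)U$. Take $b$ to be a sufficiently small constant divided by $p$.
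\end{proof}

For a point mass, every method has risk zero. Together with Theorem~\ref{Two} below, this shows that for $p\geqslant75$ and any $l\in{\mathcal L}_K$, {\em value ranking is inadmissible if and only if there are at least three distinct variances}.

\subsection{Attaining the Oracle Risk}

The method just constructed exchanges at most one pair, so its gain is small. However, the bound $cU/p$ is enough to pay for the rare failures of a method that takes essentially all of the available gain. Let $R_p^*(G)=\inf_\rho R(\rho,G)$ be the risk of an oracle that knows $G$.

\begin{lemma}\label{Window}
Let $\mu=\E\varphi_{\bar\sigma}(\Theta)$ and $\nu=\E[\ell(\Theta,\Theta')(d\wedge1)\varphi_{\bar\sigma}(\Theta)\varphi_{\bar\sigma}(\Theta')]$. There is a constant $n$ such that $\nu\mu^n\leqslant CU$.
\end{lemma}

\begin{proof}
Put $\tilde\omega(x,y)=\omega(x,y)(1+|x|+|y|)^{-2}$. We claim that for a large constant $\lambda\geqslant1/(2\bar\sigma^2)$, and all $x,y,z$,
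$$\ell(x,y)(|x-y|\wedge1)\varphi_{\bar\sigma}(x)\varphi_{\bar\sigma}(y)e^{-\lambda z^2}\leqslant C\big(\tilde\omega(x,y)+\tilde\omega(x,z)+\tilde\omega(y,z)\big).$$
We may assume $|x|\geqslant|y|$. If $|x-z|\geqslant1$, then $\omega(x,z)\geqslant\varphi_s(x-z)/K$. The left side is at most $C(1+|x|)\varphi_{\bar\sigma}(x)e^{-\lambda z^2}$, which is at most $C\tilde\omega(x,z)$ because $\bar\sigma<s$. If $|x-z|<1$, then $|x|,|y|\leqslant|z|+1$, and the left side is at most $C\tilde\omega(x,y)$. This proves the claim.

With $\mu_1=\E e^{-\lambda\Theta^2}$, the claim gives $\nu\mu_1\leqslant C\,\E\tilde\omega(\Theta,\Theta')$. Next, $S\leqslant(1+|\Theta|+|\Theta'|)(1+2|T_1|)$ and $e^{-\rg(T)}(1+2|T_1|)^{-2}\geqslant c\prod_ke^{-\lambda T_k^2}$. So $U\geqslant c\mu_1^r\,\E\tilde\omega(\Theta,\Theta')\geqslant c\nu\mu_1^{r+1}$. Finally, Jensen's inequality gives $\mu_1\geqslant c\mu^{2\lambda\bar\sigma^2}$.
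\end{proof}

\begin{theorem}\label{Oracle}
Let $\sigma_1,\sigma_2,\ldots$ be bounded away from $0$ and $\infty$, and take at least three distinct values. Let $l\in{\mathcal L}_K$ be continuous on $\{x<y\}$. There are methods $\hat\rho_p$ for ranking the first $p$ units, and an integer $p_0$ not depending on the prior, such that:
\begin{enumerate}[(i)]
\item $R(\hat\rho_p,G)<R(\tau,G)$ for every $p\geqslant p_0$ and every $G$ that is not a point mass;
\item $p^{-2}\big(R(\hat\rho_p,G)-R_p^*(G)\big)\to0$ for every $G$.
\end{enumerate}
\end{theorem}

Property (ii) alone is asymptotic optimality in the sense of Robbins (1964), and we obtain it in the usual way, by plugging in an estimate of the prior. The new point is that (i) holds as well.

\begin{proof}
After relabelling finitely many units, Assumption~\ref{Three} holds for all $p\geqslant75$, with $\sigma_+=\sup_i\sigma_i$. Indeed, if the supremum is attained we take $\sigma_3=\sigma_+$. Otherwise we take three distinct values above $\sigma_+/\sqrt2$. Fix an integer $B\geqslant1$, and put $\epsilon=1/B$.

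{\em Posterior gains.} For a non-zero sub-probability measure $F$, let
$$A_F(x,\sigma,x',\sigma')=\frac{\iint_{\theta>\theta'}\ell(\theta,\theta')\big[\varphi_\sigma(x-\theta)\varphi_{\sigma'}(x'-\theta')-\varphi_\sigma(x-\theta')\varphi_{\sigma'}(x'-\theta)\big]\,dF(\theta)\,dF(\theta')}{(F*\varphi_\sigma)(x)\,(F*\varphi_{\sigma'})(x')},$$
for $|x|,|x'|\leqslant B$ and $\sigma,\sigma'\in[\sigma_-,\sigma_+]$. Under a prior proportional to $F$, this is the posterior gain from placing the first of two units before the second rather than after it.

The integrand in the numerator is at most $C_B\ell(\theta,\theta')(|\theta-\theta'|\wedge1)\varphi_{\bar\sigma}(\theta)\varphi_{\bar\sigma}(\theta')$ in absolute value. So for $F=G$ the numerator is at most $C_B\nu$ in absolute value. Also, when extended by zero, the integrand is continuous and vanishes at infinity, uniformly in the other arguments. Put $f_F=F*\varphi_{\bar\sigma}$. It follows that $F\mapsto A_F$ is continuous, from the vague topology to the uniform norm, on the compact metrisable set $\mathcal P=\{F:f_F(0)\geqslant\epsilon\}$.

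The maps $F\mapsto f_F(q)$, for $q\in\R$, are continuous and separate points. By compactness, there are a finite set $\mathcal Q\ni0$ and $0<\epsilon'<\epsilon$ such that, for $F,F'\in\mathcal P$,
\begin{equation}\label{Modulus}
\max_{\mathcal Q}|f_F-f_{F'}|\leqslant2\epsilon'\quad\Longrightarrow\quad\sup|A_F-A_{F'}|\leqslant\epsilon.
\end{equation}

{\em A plug-in method.} The estimator $\hat f(q)=p^{-1}\sum_i\varphi_{(\bar\sigma^2-\sigma_i^2)^{1/2}}(q-X_i)$ is an average of independent, bounded, non-negative terms, each with mean $f_G(q)$. The units with $|X_i|\leqslant B$ form a contiguous block in the value ranking. Define a method $\rho_B$ as follows.

If $\hat f(0)\geqslant2\epsilon$, take the first $F$ in a fixed dense sequence in $\mathcal P$ with $\max_{\mathcal Q}|f_F-\hat f|<\epsilon'$, if there is one. Find a reordering of the block with the largest posterior gain under $F$, and use it if that gain exceeds $\epsilon p^2$. In all other cases, return $\tau$.

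Let $\mathcal G$ be the event $\max_{\mathcal Q}|\hat f-f_G|<\epsilon'$. On $\mathcal G\cap\{\hat f(0)\geqslant2\epsilon\}$ we have $G\in\mathcal P$, and so $F$ exists. By \eqref{Modulus}, the posterior gains of any reordering under $F$ and $G$ differ by at most $\epsilon p^2/2$. On this event, the true posterior gain of $\rho_B$ is therefore at least $(g^*-2\epsilon p^2)_+$, where $g^*$ is the largest true posterior gain from reordering the block.

{\em The cost of failure.} The posterior gain can be negative only on $\mathcal F=\{\hat f(0)\geqslant2\epsilon\}\setminus\mathcal G$. Condition on any values of two observations, which contribute $O(1/p)$ to $\hat f$. For large $p$, Hoeffding's inequality bounds the conditional probability of $\mathcal F$ by $C_Be^{-c_Bp}$. On $\mathcal F$, the other $p-2$ terms of $p\hat f(0)$ sum to at least $\epsilon p$, while the mean of their sum is at most $p\mu$. So Chernoff's inequality also bounds the conditional probability by $1\wedge(e\mu/\epsilon)^{c\epsilon p}$, which is at most $C_B\mu^{2n}$ for large $p$.

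Take the geometric mean of these two bounds. Using the bound on the numerator of $A_G$ and Lemma~\ref{Window}, the expected cost on $\mathcal F$ is at most
$$\sum_{i<j}\E\left[|A_G(X_i,\sigma_i,X_j,\sigma_j)|\,1\{|X_i|\vee|X_j|\leqslant B\}1_{\mathcal F}\right]\leqslant C_Bp^2e^{-c_Bp}\nu\mu^n\leqslant C_Bp^2e^{-c_Bp}U.$$
Hence there is $p(B)$, not depending on $G$, such that for $p\geqslant p(B)$ this cost is at most $U/p^3$ and $P(\mathcal G^c)\leqslant1/B$.

{\em Combining the methods.} Let $B=B_p\to\infty$ so slowly that $p\geqslant p(B_p)$ for all large $p$. Let $\hat\rho_p$ use the method of Theorem~\ref{Main} with probability $1/p$, and $\rho_B$ otherwise. Its gain is at least $(cp^{-2}-p^{-3})U$, which proves (i).

For (ii), fix $G$. Eventually $\mu>3\epsilon$, so that $\mathcal G$ implies $\hat f(0)\geqslant2\epsilon$. Thus $\Delta(\hat\rho_p)\geqslant\E[g^*1_{\mathcal G}]-o(p^2)$. On the other hand, no method can gain more on a pair than $\tau$ loses on it. By the Cauchy--Schwarz inequality, the gain of every method is at most
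$$\E[g^*1_{\mathcal G}]+C\sum_{i<j}\big(P(\mathcal G^c)+P(|X_i|\vee|X_j|>B)\big)^{1/2}=\E[g^*1_{\mathcal G}]+o(p^2).\qedhere$$
\end{proof}

The oracle's gain can be substantial. If $G$ is standard normal, $\sigma_i\to0$ and $\sigma_j\to\infty$, then value ranking misranks units $i$ and $j$ with probability tending to $\frac12$, against $\frac14$ for the oracle.

\section{Examples}\label{Examples}

We now show that Theorem~\ref{Main} needs three variances, and that it needs some lower bound on $p$. For a method $\rho$, let $b_{ij}(x)$ be the probability that $\rho$ and $\tau$ order units $i$ and $j$ differently when $X=x$. Then
\begin{equation}\label{Excess}
R(\rho,G)-R(\tau,G)=\sum_{i<j}\E\left[b_{ij}(X)\,\ell(\Theta_i,\Theta_j)\sgn(X_i-X_j)\sgn(\Theta_i-\Theta_j)\right].
\end{equation}

\subsection{Two Variances}

\begin{theorem}\label{Two}
Let $p\geqslant2$ and $l\in{\mathcal L}_K$, and suppose that $\sigma_1,\ldots,\sigma_p>0$ take at most two values. If $R(\rho,G)\leqslant R(\tau,G)$ for every two-point prior $G$, then $\rho=\tau$ almost surely.
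\end{theorem}

\begin{proof}
Take $G=(1-\epsilon)\delta_0+\epsilon\delta_\theta$ with $\theta\neq0$. Divide \eqref{Excess} by $\epsilon\ell(0,\theta)$ and let $\epsilon\to0$. Only configurations with exactly one non-zero true value survive. Writing $\E_0$ for expectation when all true values are zero, we get
\begin{equation}\label{Slip}
\sum_{i<j}\E_0[b_{ij}F_{ij}(\theta)]\leqslant0,\qquad F_{ij}(\theta)=\sgn\big(\theta(X_i-X_j)\big)(L_i-L_j),\qquad L_i=e^{\theta X_i/\sigma_i^2-\theta^2/2\sigma_i^2}.
\end{equation}
If $\sigma_i=\sigma_j$, then $F_{ij}>0$ almost surely. This settles the case of a single variance.

Otherwise, all pairs with $\sigma_i\neq\sigma_j$ share the same values of $s^2=\sigma_i^2+\sigma_j^2$ and $v=\sigma_i\sigma_j/s$. We integrate \eqref{Slip} against the weight $e^{\theta^2/2s^2}/|\theta|$. For such a pair,
$$\E_0(F_{ij})_-\leqslant\E_0|L_i-L_j|\leqslant C|\theta|,$$
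and also
$$\E_0(F_{ij})_-\leqslant\E_0\left[L_i1_{\theta(X_i-X_j)<0}+L_j1_{\theta(X_i-X_j)>0}\right]=2\Phi(-|\theta|/s).$$
The weighted negative part is thus bounded near zero and is $O(\theta^{-2})$ at infinity. So we may interchange the integral and the expectation. For fixed $X$,
$$\int F_{ij}(\theta)\frac{e^{\theta^2/2s^2}}{|\theta|}\,d\theta=\sgn(X_i-X_j)\big(\Lambda_i(X_i)-\Lambda_j(X_j)\big),$$
where
$$\Lambda_i(x)=\int\frac{\sinh(\theta x/\sigma_i^2)}{\theta}\exp\left(-\frac{\theta^2\sigma_j^2}{2\sigma_i^2s^2}\right)d\theta,$$
and $\Lambda_j$ is defined symmetrically. We have $\Lambda_i(0)=0$, and a Gaussian integral gives $\Lambda_i'(x)=\sqrt{2\pi}\,v^{-1}e^{x^2/2v^2}$. This expression is symmetric in $i$ and $j$. So $\Lambda_i=\Lambda_j$, and this function is strictly increasing.

The weighted integral of $F_{ij}$ is therefore almost surely positive for every pair. Now \eqref{Slip} forces every $b_{ij}$ to vanish almost everywhere.
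\end{proof}

The conclusion does not depend on allowing atoms. Suppose that $l$ is continuous on $\{x<y\}$. After symmetrising in $\Theta_i$ and $\Theta_j$, each term of \eqref{Excess} is the expectation of a continuous function of the true values. So a method that is no worse than $\tau$ for all priors with bounded density and compact support is also no worse for two-point priors.

\subsection{Three Units}

The next proof uses the method of Blyth (1951).

\begin{theorem}\label{Small}
Let $p=3$ and $l(x,y)=1_{x<y}$, with any positive variances. If $R(\rho,G)\leqslant R(\tau,G)$ for every centred normal prior $G$, then $\rho=\tau$ almost surely.
\end{theorem}

\begin{proof}
For a function $q$ on $\R^3$, put
$$F_{ij}^q(x)=\sgn(x_i-x_j)\int\sgn(\theta_i-\theta_j)\,q(\theta)\prod_{k=1}^3\varphi_{\sigma_k}(x_k-\theta_k)\,d\theta.$$
By \eqref{Excess}, for each $q(\theta)=e^{-\lambda|\theta|^2}$ with $\lambda>0$ we have
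\begin{equation}\label{Blyth}
\sum_{i<j}\int b_{ij}F_{ij}^q\leqslant0.
\end{equation}

For these $q$, the integral $\int(F^q_{ij})_-$ is bounded uniformly in $\lambda$. Since it is at most $\int q=C\lambda^{-3/2}$, only small $\lambda$ need be considered. The posterior means are $X_k/(1+2\lambda\sigma_k^2)$. The posterior can favour reversing a pair only if $|X_i-X_j|\leqslant C\lambda|X_i|$, and the posterior gain is then at most $C\lambda|X_i|$. The marginal density of $X_j$ is at most $C\lambda^{1/2}$. So the integral is at most $C\lambda^{-3/2}\lambda^{5/2}\E X_i^2\leqslant C$.

We may therefore average \eqref{Blyth} over a gamma distribution for $\lambda$ with shape $\epsilon<1$ and scale 1. This shows that \eqref{Blyth} holds for $q(\theta)=(1+|\theta|^2)^{-\epsilon}$. For this function $|\nabla q|\leqslant C\epsilon(1+|\theta|)^{-1-2\epsilon}$, and so
$$F_{ij}^q(x)=q(x)\left[2\Phi\left(\frac{|x_i-x_j|}{\sqrt{\sigma_i^2+\sigma_j^2}}\right)-1+O\left(\frac{\epsilon}{1+|x|}\right)\right].$$
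For small $\epsilon$, this is negative only where $|x_i-x_j|\leqslant C\epsilon/(1+|x|)$. Hence
$$\int(F_{ij}^q)_-\leqslant C\epsilon^2\int_{\R^2}(1+|y|)^{-2-2\epsilon}\,dy\leqslant C\epsilon.$$
By \eqref{Blyth}, $\int b_{ij}(F_{ij}^q)_+\to0$ as $\epsilon\to0$. But $F_{ij}^q$ has a positive limit almost everywhere. By Fatou's lemma, $b_{ij}=0$ almost everywhere.
\end{proof}

\section{Conclusions}

With at least three distinct error variances and enough units, empirical Bayes ranking need not put anything at risk. A method can beat value ranking for every non-degenerate prior and still approach the oracle. In particular, such a method is consistent, for the loss under which it dominates, whenever value ranking is, with no tail condition on a working prior. With two variances this is impossible at any number of units, and every improvement for one prior is paid for at another.

These are existence results. The methods use a coin toss, the constant in Theorem~\ref{Main} is very small, and Theorem~\ref{Oracle} gives neither a rate nor a usable value of $p_0$. The number 75 comes from the exponents in Lemma~\ref{Scales} and is unlikely to be sharp. For the number of misranked pairs, Theorem~\ref{Small} shows that it cannot be reduced below 4. It remains to find the true threshold, to find a dominating method simple enough for routine use, and to treat errors that are not normal.

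\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R. (1950). On a problem in the theory of $k$ populations. {\em Ann. Math. Statist.} 21.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. {\em Ann. Math. Statist.} 22.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\em Ann. Math. Statist.} 42.

Chen, J. (2022). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862.

Coey, D. and Hung, K. (2022). Empirical Bayes selection for value maximization. arXiv:2210.03905.

Eaton, M. L. (1967). Some optimum properties of ranking procedures. {\em Ann. Math. Statist.} 38.

Gu, J. and Koenker, R. (2023). Invidious comparisons: ranking and selection as compound decisions. {\em Econometrica} 91.

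Gupta, S. S. and Miescke, K. J. (1986). On the problem of finding the largest normal mean under heteroscedasticity. Technical Report 86-27, Purdue University.

Henderson, N. C. and Newton, M. A. (2016). Making the cut: improved ranking and selection for large-scale inference. {\em J. R. Statist. Soc.} B 78.

James, W. and Stein, C. (1961). Estimation with quadratic loss. {\em Proc. Fourth Berkeley Symp.} 1.

Kenney, T. (2019). Consistency of ranking estimators. arXiv:1909.00747.

Kenney, T., He, H. and Gu, H. (2016). Prior distributions for ranking problems. arXiv:1610.08779.

Laird, N. M. and Louis, T. A. (1989). Empirical Bayes ranking methods. {\em J. Educ. Statist.} 14.

Maruyama, Y., Brown, L. D. and George, E. I. (2022). Ensemble minimaxity of James--Stein estimators. arXiv:2206.10856.

Portnoy, S. (1982). Maximizing the probability of correctly ordering random variables using linear predictors. {\em J. Multivariate Anal.} 12.

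Robbins, H. (1964). The empirical Bayes approach to statistical decision problems. {\em Ann. Math. Statist.} 35.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. {\em Proc. Third Berkeley Symp.} 1.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\em Ann. Statist.} 9.

\endgroup

\end{document}
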